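\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Decomposing Epistemic Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the semantics of Nalls and Bjorndahl, whether an agent can tell two actions apart may depend on the state. We determine how far this reduces the number of actions one needs. The setting is $\mathsf{S5}$ with at least two agents and no factual change. Updates may be performed in sequence, each with its own epistemic formulas specifying the preconditions and who can distinguish what. We show that if no two actions of a finite action model are executable in the same one-state model, then a fixed sequence of two-action updates reproduces its effect, up to bisimulation, on every epistemic model. Ordinary action models with two actions do not suffice for this. More generally, for $k \geq 2$, the action models on a given finite frame all decompose into updates with at most $k$ actions exactly when every subframe is a bounded morphic image of a finite product of frames with at most $k$ elements. The resulting hierarchy is strict at every level, although two actions always suffice to match an action model on the formulas of bounded modal depth in finitely many propositions.
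\end{abstract}

\section{Introduction}

\emph{Action logic} \cite{BMS98,BM04,DHK08} describes an informative event by an \emph{action model}, which lists the actions that might have occurred, their preconditions, and the pairs of actions that each agent cannot tell apart. These lists grow quickly. Nalls and Bjorndahl \cite{NB17} observed that a single yes-or-no report, delivered in French, must be split into more and more actions as the listeners become uncertain about each other's command of the language. Their remedy is to let the indistinguishability of actions vary with the state. Two actions, saying yes and saying no, then cover all of their examples.

How general is this economy? One update with two actions can at most double the size of a model, so the question is really about sequences of updates. Can every epistemic action be carried out as a series of yes-or-no reports, each understood by some listeners and not by others? If not, what determines how many actions are needed at a time?

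We answer these questions for finite $\mathsf{S5}$ action models with at least two agents. Each step of a sequence may have its own preconditions and its own conditions for being understood, all given by epistemic formulas. One sequence must work, up to bisimulation, on all epistemic models. The answer depends on what an action model does when there is nothing to learn. Call the frame formed by the actions executable in a one-state model an \emph{idle frame}. If every idle frame is a single point, then two actions per step suffice, however large the action model is (Theorem \ref{thm:two}). This fails if the steps must be ordinary action models (Proposition \ref{pro:exo}). For $k \geq 2$, it is enough to have $k$ actions per step exactly when some equivalent action model has idle frames that are bounded morphic images of products of frames with at most $k$ elements. We also characterize the frames on which every choice of preconditions decomposes in this way (Theorem \ref{thm:main}). It follows that $k+1$ actions are always more powerful than $k$, so that no finite collection of $\mathsf{S5}$ frames generates all $\mathsf{S5}$ action models under composition.

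The main difficulty is that an epistemic update has nowhere to write. If fresh propositions could be assigned values, each agent could privately choose an observation, bit by bit, and a public announcement could then discard the inconsistent choices. This is essentially how symbolic model checkers represent action models \cite{BEGS18}. Without factual change, a choice can be stored only as a pattern in the agents' knowledge, and any pattern we pick may already occur in the input. We make room in the manner of Hilbert's hotel, by a reversible two-action update that lengthens all occurrences of certain patterns at once. The resulting sequences are long and their formulas are deep. We make no claim about efficiency.

There are several languages for building actions from simpler ones. The action formulae of French, Hales and Tay \cite{FHT14} represent every action model up to any given modal depth, and the learning programs of Ardeshir and Ramezanian \cite{AR13} describe all finite $\mathsf{K45}$ action models. Both use learning operators that can combine arbitrarily many alternatives in one step, whereas we allow only sequential composition. Baltag, Moss and Solecki \cite{BMS22} compare action signatures by the expressive power of their logics; we compare them by the updates they generate, a question of the kind that Krohn and Rhodes \cite{KR65} answered for automata. State-dependent observation also appears in attention-based announcements \cite{BDHLPS16}, generalized arrow updates \cite{KR11} and edge-conditioned event models \cite{BBW25}. That work translates a single such update into an action model and studies the size of the translation. Our main constructions go in the opposite direction.

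Section \ref{sec:act} sets up the framework and gives two examples. Section \ref{sec:dec} states the main results and applies them. Section \ref{sec:con} constructs the decompositions, and Section \ref{sec:low} proves the lower bounds.

\section{Actions and Programs} \label{sec:act}

Fix a countably infinite set of primitive propositions and a finite set $G$ of at least two agents. The language $\mathcal{L}_{EL}$ is built from the propositions using the Boolean connectives and the modalities $K_j$ for $j \in G$, with duals $\hat K_j$. ``Formula'' always means a formula of $\mathcal{L}_{EL}$. Formulas are interpreted as usual in \defin{epistemic models} $M = \langle W, \{\sim_j\}, V \rangle$, where each $\sim_j$ is an equivalence relation. We write $[w]_j$ for the class of $w$.

A \defin{frame} is a finite nonempty set with an equivalence relation $\approx_j$ for each agent. An \defin{action model} $A = \langle \Sigma, \{\approx_j\}, \Pre, e \rangle$ is a frame together with a formula $\Pre(\sigma)$ for each action $\sigma$ and an \emph{actual} action $e$.

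An \defin{update} $U = \langle \Sigma, \{\xi_{j,\sigma,\tau}\}, \Pre, e \rangle$ replaces the relations $\approx_j$ by formulas $\xi_{j,\sigma,\tau}$. In any epistemic model these determine relations
$$f_j(w) = \{(\sigma,\tau) : w \vDash \xi_{j,\sigma,\tau}\},$$
and we require that the two conditions of \cite{NB17} always hold: $f_j(w) = f_j(w')$ whenever $w \sim_j w'$, and $f_j(w)$ is an equivalence relation.\footnote{In \cite{NB17} the functions $f_j$ are part of the model and persist from one update to the next, and the $\xi_{j,\sigma,\tau}$ are new atoms. Here the $f_j$ are defined by formulas, as they are in the examples of that paper, and they are specified afresh at every step.} The \defin{updated model} $M^U$ has as states the pairs $(w,\sigma)$ with $w \vDash \Pre(\sigma)$. The state $(w,\sigma)$ has the valuation of $w$, and
$$(w,\sigma) \sim_j (w',\sigma') \quad\text{iff}\quad w \sim_j w' \text{ and } (\sigma,\sigma') \in f_j(w).$$
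The update is executable at $(M,w)$ if $w \vDash \Pre(e)$, and its result is then $(M^U,(w,e))$. Action models are the updates in which every $\xi_{j,\sigma,\tau}$ is $\top$ or $\bot$. Updates preserve bisimilarity. By the reduction axioms of \cite[\S 4]{NB17}, whether a formula holds at $(w,\sigma)$ in $M^U$ is expressed by a formula at $w$ in $M$.

A \defin{program} is a finite sequence of updates, executed in order. It is a \defin{$k$-program} if each update has at most $k$ actions. Two programs are \defin{equivalent} if they are executable at the same pointed models and give bisimilar results there (compare \cite{ERS12}). An action model is \defin{$k$-decomposable} if it is equivalent to a $k$-program.

\begin{example} \label{exa:fre}
In the running example of \cite{NB17}, Carl reports in French whether a policy has passed. There are two actions, with preconditions $p$ and $\neg p$. Anne confuses them everywhere, while Bob confuses them unless $K_b q$ holds, where $q$ says that he speaks French. Every two-action update can be read in this way: Carl truthfully makes one of two assertions, which need not exclude each other, and each listener understands him just when some condition on her own knowledge is met. \qed
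\end{example}

\begin{example} \label{exa:pat}
Now suppose that there are policies $p_0, \dots, p_k$. Carl's action $i$ is to certify that no policy other than $p_i$ has passed, so $\Pre(i) = \bigwedge_{i' \neq i} \neg p_{i'}$. Anne learns only $\lfloor i/2 \rfloor$ and Bob only $\lceil i/2 \rceil$; any other agents learn $i$. The frame is a path,
$$0 \approx_a 1 \approx_b 2 \approx_a \cdots k.$$
Call this action model $L_k$, with any action as the actual one. All $k+1$ actions are executable when it is common knowledge that nothing passed. \qed
\end{example}

\subsection{Idle frames}

A \emph{subframe} is any nonempty subset of a frame, with the restricted relations. An \defin{idle frame} of an action model is a subframe consisting of all the actions whose preconditions hold in some fixed one-state model. An action model is \defin{separated} if each of its idle frames has just one element. This is so when the preconditions are mutually exclusive. It is also so, whatever the frame, when every precondition but one implies that some agent is ignorant of something.

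Products of frames are defined coordinatewise. A \emph{bounded morphism} is a map that sends each $j$-class onto a $j$-class, for every $j$; between epistemic models it must also preserve valuations. A frame is \defin{$k$-reducible} if it is the image, under a bounded morphism, of a finite product of frames with at most $k$ elements.

Two distinct elements of a frame are \emph{duplicates} if no agent distinguishes them. Two distinct $j$-classes $o$ and $o'$ are \emph{twins} if there is a bijection $t : o \to o'$ with $t(\sigma) \approx_i \sigma$ for all $\sigma \in o$ and all $i \neq j$. For $B \subseteq G$, let $C_B$ be the frame $\{0,1\}$ whose two elements are distinguished by exactly the agents in $B$.

\begin{lemma} \label{lem:red}
Let $k \geq 2$. The $k$-reducible frames are closed under finite products and bounded morphic images. A frame $F$ is $k$-reducible if all its connected components are, or if deleting one of two duplicates or one of two twins leaves a $k$-reducible frame.
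\end{lemma}

\begin{proof}
The first claim is immediate. If $F$ has components $F_1, \dots, F_s$, map $F_1 \times \dots \times F_s \times C_G^s$ onto $F$ by letting the last factor select which of the first $s$ coordinates to output. This is a bounded morphism because the last factor is constant on every class.

Suppose that $F^-$ results from deleting the twin $o'$ of a $j$-class $o$. Map $F^- \times C_{\{j\}}$ to $F$ by sending $(\sigma,1)$ to $t(\sigma)$ for $\sigma \in o$, and every other pair to its first coordinate. The classes $o \times \{0\}$ and $o \times \{1\}$ go onto $o$ and $o'$, the other $j$-classes are simply projected, and for $i \neq j$ the $i$-class of $(\sigma,x)$ goes onto that of $\sigma$ in $F$. For a deleted duplicate $\sigma'$ of $\sigma$, use $F^- \times C_\emptyset$ and send $(\sigma,1)$ to $\sigma'$.
\end{proof}

The next proposition adapts the known translations into action models \cite{KR11,BBW25} so as to keep track of idle frames.

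\begin{proposition} \label{pro:tra}
For $k \geq 2$, every $k$-program is equivalent to an action model whose idle frames are $k$-reducible.
\end{proposition}

\begin{proof}
Consider first a single update $U$. Let $A$ have actions $(\sigma,\vec\tau) \in \Sigma \times \Sigma^G$, with preconditions $\Pre(\sigma) \wedge \bigwedge_j \xi_{j,\sigma,\tau_j}$. Agent $j$ sees only $\tau_j$, and the actual action has $e$ in every coordinate. The map $(w,(\sigma,\vec\tau)) \mapsto (w,\sigma)$ from $M^A$ to $M^U$ preserves each $\sim_j$, by the two conditions on $f_j$. Conversely, if $(w,\sigma) \sim_j (w',\sigma')$, then $(w,(\sigma,\vec\tau)) \sim_j (w',(\sigma',\vec\tau\,'))$, where $\tau'_j = \tau_j$ and $\tau'_i = \sigma'$ for $i \neq j$. So the map is a bounded morphism, and $A$ is equivalent to $U$.

In an idle frame of $A$, the $j$-classes given by two $f_j$-related values of $\tau_j$ are twins. Deleting twins, one agent after another, leaves at most one action for each $\sigma$. So the idle frames are $k$-reducible by Lemma \ref{lem:red}.

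Finally, a sequence of two action models $A, A'$ is equivalent to their product, in which $(\sigma,\sigma')$ has a precondition expressing that $\sigma$ is executable and that $\Pre'(\sigma')$ holds afterwards. Updating a one-state model gives a model bisimilar to it. Hence each idle frame of the product is a product of idle frames.
\end{proof}

\section{Decomposition} \label{sec:dec}

We can now state the main results.

\begin{theorem} \label{thm:two}
Every separated action model is $2$-decomposable.
\end{theorem}

\begin{theorem} \label{thm:main}
Let $k \geq 2$.
\begin{enumerate}
\item[(a)] An action model is $k$-decomposable if and only if it is equivalent to an action model whose idle frames are $k$-reducible.
\item[(b)] All action models on a frame $F$ are $k$-decomposable if and only if every subframe of $F$ is $k$-reducible.
\end{enumerate}
\end{theorem}

Updates with one action are public announcements, which only delete states, so the number in Theorem \ref{thm:two} is optimal. The dependence of $f_j$ on the state cannot be dropped either.

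\begin{proposition} \label{pro:exo}
Some separated action model is not equivalent to any sequence of action models with at most two actions each.
\end{proposition}

Proposition \ref{pro:tra} gives one direction of Theorem \ref{thm:main}(a). The other direction, which implies the ``if'' direction of (b), is proved together with Theorem \ref{thm:two} in Section \ref{sec:con}. The rest is proved in Section \ref{sec:low}. We first draw some consequences.

\begin{corollary} \label{cor:app}
For every action model $A$, every $n$ and every finite set $P$ of propositions, there is a $2$-program, executable exactly where $A$ is, with the following properties. On all models, its result agrees with that of $A$ on the formulas over $P$ of modal depth at most $n$. On models with at most $n$ states, the two results are bisimilar.
\end{corollary}

\begin{proof}
Enlarge $P$ to contain the propositions of $A$. Let $\nu$ say that some state within $2n$ steps differs from the current one on $P$. Conjoin $\nu$ to every precondition except that of $e$. The resulting action model $A'$ is separated, so by Theorem \ref{thm:two} it suffices to compare $A$ with $A'$.

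If some state within $n$ steps of $w$ differs from $w$ on $P$, then $\nu$ holds at all states within $n$ steps of $w$, and the two results coincide within $n$ steps of $(w,e)$. Otherwise both results are constant on $P$ within $n$ steps of $(w,e)$. This gives the first property. If $M$ has at most $n$ states, then $n$ steps reach the whole component of $w$. In the first case the two results have the same component at $(w,e)$. In the second, every precondition is constant on the component of $w$, so both results are bisimilar to $(M,w)$.
\end{proof}

There is also a consequence for action logic itself. The equivalence in the proof of Proposition \ref{pro:tra} survives if we keep only the actions $(\sigma,\vec\tau)$ in which $\tau_j \neq \sigma$ for at most one $j$. Thus Theorem \ref{thm:two} and Corollary \ref{cor:app} also hold for sequences of ordinary action models on one fixed frame with $2|G|+2$ elements.

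\subsection{The examples again}

The yes-or-no reports of Example \ref{exa:fre} generate every separated action model. By Theorem \ref{thm:main}(a), they also generate every action model in which at most two actions are executable in any one-state model. Example \ref{exa:pat} lies at the other extreme.

\begin{corollary} \label{cor:hie}
For every $k \geq 2$, the action model $L_k$, which has $k+1$ actions, is not $k$-decomposable. Hence there is no finite set of frames such that every action model is equivalent to a sequence of action models on those frames.
\end{corollary}

\begin{proof}
In any frame, let $R$ relate $\sigma$ to $\tau$ if $\tau$ can be reached from $\sigma$ by $k$ steps that alternate between $\approx_a$ and $\approx_b$, starting with $\approx_a$. Define $R'$ likewise, starting with $\approx_b$. In a frame with at most $k$ elements, a shortest path for these two agents has at most $k-1$ steps, so $R$ and $R'$ both equal the transitive closure of ${\approx_a} \cup {\approx_b}$. The equation $R = R'$ passes to products and bounded morphic images. It fails in $L_k$, where $R$ relates $0$ to $k$ and $R'$ does not. So the frame of $L_k$ is not $k$-reducible, although its proper subframes trivially are. Proposition \ref{pro:low} below, the explicit form of the lower bound in Theorem \ref{thm:main}(b), now applies to $L_k$.
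\end{proof}

With exactly two agents, a frame is $2$-reducible if and only if $\approx_a$ and $\approx_b$ commute. We have just seen that this is necessary. If they commute, then each component becomes a full grid once duplicates are deleted, and deleting twins reduces a grid to a point. We do not know whether $k$-reducibility is decidable in general.

\section{Constructing the Programs} \label{sec:con}

A \defin{cell} of a model is a class $[w]_j$, labelled by its agent $j$. Two distinct cells are \emph{adjacent} if they intersect, in which case they belong to different agents. Two states are adjacent if they share a cell. Paths and distances refer to these two graphs.

Our constructions apply to an arbitrary input model. A set of states arising in a construction is \defin{definable} if a single formula defines it for every input. A set of cells is definable if, for each $j$, the union of its $j$-cells is. Conditions about paths of bounded length through definable states and cells are definable. If $M$ is a definable submodel of $M'$, then whatever is definable in $M$ is definable in $M'$, by relativizing the modalities.

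Fix a finite nonempty set $P$ of propositions. The \emph{color} of a state is its valuation on $P$. A cell is \emph{mixed} if it contains two colors, and $\delta(x)$ is the distance from the cell $x$ to the nearest mixed cell, possibly $\infty$.

The output $M'$ of a program projects to the input $M$. The projection preserves colors and takes adjacent cells into adjacent cells, so $\delta$ is at least as large at a cell of $M'$ as at its image. Suppose that the projection restricts to a bounded morphism from a submodel $M''$ onto $M$. Then paths in $M$ lift to $M''$, and so:
\begin{itemize}
\item[$(*)$] A cell of $M'$ that meets $M''$ has the same colors and the same value of $\delta$ as its image.
\end{itemize}

\subsection{Making room} \label{sec:room}

Let $D$ be a definable set of states and $S$ a definable set of cells. The \defin{graft} that \emph{copies} $D$ and \emph{glues} along $S$ is the following update. The actual action $0$ has precondition $\top$, the action $1$ is executable on $D$, and the two are confused exactly in the cells of $S$. Identifying $(w,0)$ with $w$, the output consists of $M$ and a new copy of each state in $D$. The copies of the states in a cell $x$ join $x$ if $x \in S$, and otherwise form a new cell, the copy of $x$. A \defin{padding} is a sequence of grafts whose input is a definable submodel of its output. A sequence of paddings is a padding.

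For this subsection, fix distinct agents $a, b$ and a literal $\ell$. View a model as a bipartite graph. Its \emph{vertices} are the $a$-cells and $b$-cells. Each state is an \emph{edge} joining its $a$-cell to its $b$-cell, \emph{positive} if it satisfies $\ell$ and \emph{negative} otherwise. A vertex has \defin{level} $0$ if it has edges of both signs. The level of any other vertex is its distance in this graph from level $0$, taken with the sign of its edges. Vertices of infinite level play no role. By the argument for $(*)$, a graft preserves the levels of old vertices, and a copy is at least as far from level $0$ as its original.

A \defin{chain} is a path $x_m, x_{m+1}, \dots, x_n$ in which $x_i$ has level $i$. Its earlier vertices are \emph{below} its later ones, and its edges are all the edges between consecutive vertices. Let $\lo(x)$ and $\hi(x)$ be the infimum and supremum of the levels on chains through $x$. If $x$ is below $y$, then $\lo(y) \leq \lo(x)$ and $\hi(y) \leq \hi(x)$. A \defin{peak} is a vertex with no neighbor one level higher. Comparisons of the level, $\lo$ or $\hi$ with a fixed integer are definable. Our aim is a padding that removes all peaks of level $1$, so that they can later be used as marks.

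The simplest grafts are \defin{sproutings}. Let $S$ be a definable set of vertices of level $m$. Let $D$ be a definable set of edges of one sign $\epsilon \in \{1,-1\}$, each with exactly one end in $S$, and together meeting all of $S$. Copy $D$ and glue along $S$. Each new vertex has only edges of sign $\epsilon$ and only neighbors in $S$, so it has level $m+\epsilon$, and each vertex of $S$ gains such a neighbor. If $m \neq 0$ we can always sprout at $S$, using the edges that lead toward level $0$. If $m = 0$ we can sprout with either sign, provided that the cells of $S$ all belong to one agent.

A sprouting at the peaks of level $1$ removes them, but it is not a padding, since its new vertices may look like old ones. The next lemma overcomes this for peaks with a long chain below them. Call a padding \emph{tidy} if no new vertex of level $0$ or $1$ is a peak of the output, and every peak of level $1$ in the output has the same value of $\lo$ as it had in the input. Note that a graft never turns an old vertex into a peak.

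\begin{lemma} \label{lem:hot}
There is a tidy padding whose output has no peak of level $1$ with $\lo \leq -4$.
\end{lemma}

\begin{proof}
Call a vertex \emph{free} if it is not below a peak of level $1$. We single out two types of chain, in both of which the lowest vertex is required to be free:
$$
\begin{array}{lll}
\text{type I:} & x_{-1}, \dots, x_3 & \text{with } \lo(x_2) = -1;\\
\text{type II:} & x_{-2}, \dots, x_2 & \text{with } \lo(x_2) = -2 \text{ and } \hi(x_{-1}) = 2.
\end{array}
$$
Our first graft lengthens all such chains. At the same time it attaches new ones as tags to the old vertices that could be mistaken for products of the lengthening. We describe it in two stages, where ``old'' means belonging to the input $M$. In both stages, every glued vertex of level at most $1$ is free and has negative level, and no new vertex of level $0$ or $1$ is a peak. Hence the peaks of level $1$ and the chains descending from them do not change. In particular the graft meets the conditions for tidiness, the same old vertices are free before and after, and all new vertices of negative level are free.

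\medskip\noindent\emph{Lengthening.}
Sprout at the vertices $x_{-1}$ of type I chains, using their edges $x_{-1}x_0$. Sprout at the vertices $x_{-2}$ and $x_2$ of type II chains, using their edges $x_{-2}x_{-1}$ and $x_1x_2$. The vertices used have $\lo = -1$ in the first case and $\lo = -2$ in the other two, and the last two use different levels. So the three sproutings use disjoint sets of vertices and form a single graft. Call its output $N$. The new vertices have levels $-2$, $-3$ and $3$ respectively.

There are no chains of type I or II in $N$. Such a chain with only old vertices would have the same type in $M$, and so would have been lengthened downward. In a type I chain only $x_3$ could be new, but then $\lo_M(x_2) = -2$. In a type II chain only $x_{-2}$ could be new, but then $\hi_M(x_{-1}) \geq 3$.

In $N$, call a vertex an \emph{upper end} if it is the top of a chain $x_{-3}, \dots, x_3$. Call it a \emph{lower end} if it is free and is the bottom of a chain $x_{-2}, \dots, x_3$ with $\lo_N(x_2) = -2$. Since new vertices of negative level have no lower neighbors, we have:
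\begin{itemize}
\item[(1)] Every new vertex of level $3$ is an upper end with $\lo_N = -3$. Every new vertex of level $-2$ is a lower end. A vertex of level $-3$ is new exactly when it is below a new vertex of level $3$.
\end{itemize}

\noindent\emph{Tagging.}
For each chain witnessing that an old vertex $x_3$ is an upper end, copy its edges from $x_{-1}$ to $x_3$ and glue at $x_3$. For each chain witnessing that an old vertex $x_{-2}$ is a lower end, copy its edges from $x_{-2}$ to $x_2$ and glue at $x_{-2}$. Call these copies \emph{upper} and \emph{lower tags}. All the edges copied are old, and they are definable in $M$ by the reduction axioms.

We check that lengthening and tagging can be done by one graft on $M$. The vertices of levels $-1$ to $2$ that they use satisfy the following conditions.
$$
\begin{array}{llll}
\text{type I sprouting:} & \lo_M = -1\\
\text{type II sproutings:} & \lo_M = -2, & \hi_M = 2\\
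\text{upper tags:} & \lo_M \leq -2, & \hi_M \geq 3, & \lo_N \leq -3\\
\text{lower tags:} & \lo_M = -2, & \hi_M \geq 3, & \lo_N = -2.
\end{array}
$$
For the third line, $x_{-2}$ is old because it has a lower neighbor. For the fourth, $x_3$ is old because otherwise $\lo_N(x_2) = -3$. The four lines exclude each other, and all other vertices used have level $-2$ or $3$ and are glued whenever they are used. So a single graft produces the model $M_1$ consisting of $N$ and the tags. The tags meet $N$ only where they are glued, and no upper tag meets a lower tag.

\medskip\noindent\emph{Recovering $M$.}
Every tag contains copies of $x_{-1}, x_0, x_1$, so its vertices have the levels of their originals. An upper tag is then a chain of type I in $M_1$. A lower tag is a chain of type II, because a lower end has no neighbor of level $-3$.

Conversely, a chain of type I or II in $M_1$ cannot lie in $N$, where it would have the same type. So it contains an unglued vertex of a tag. It then consists entirely of tag edges, since tags meet $N$ only at levels $-2$ and $3$, where the chain must stop. Thus the tag edges are exactly the edges on chains of type I or II, and $N$ is definable in $M_1$. An upper or lower end of $N$ is old exactly when it meets a tag edge. By (1), the new vertices of $N$ are definable, and its new edges are the edges at these vertices. So the graft is a padding.

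\medskip\noindent\emph{Using the room.}
A vertex of level $3$ with $\lo \leq -4$ in $M_1$ has $\lo_N \leq -4$, so it is an old upper end by (1). It is therefore the top of a chain of type I. Now sprout at the peaks of level $2$ with $\lo \leq -4$. The new vertices are exactly the vertices of level $3$ with $\lo \leq -4$ that are \emph{not} the top of a chain of type I, so this is a padding. It leaves no peak of level $2$ with $\lo \leq -4$. Finally, sprout at the peaks of level $1$ with $\lo \leq -4$. The new vertices are exactly the peaks of level $2$ with $\lo \leq -4$, so this too is a padding. Both sproutings are tidy.
\end{proof}

\begin{lemma} \label{lem:vac}
There is a padding in whose output no vertex of level $1$, and no $a$-cell of level $0$, is a peak.
\end{lemma}

\begin{proof}
For $m = 4, 3, \dots, 0$ we construct a tidy padding $\pi_m$ whose output has no peak of level $1$ with $\lo \leq -m$. Lemma \ref{lem:hot} provides $\pi_4$.

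For $m \geq 2$, let $\pi_{m-1}$ run $\pi_m$, sprout at the vertices of level $-(m-1)$ that are below a peak of level $1$, and run $\pi_m$ again. The sprouting is a padding, because its new vertices are exactly the vertices of level $-m$ below a peak of level $1$. Among the peaks of level $1$, it changes $\lo$ from $-(m-1)$ to $-m$ and leaves larger values alone. The second run of $\pi_m$ removes the peaks so changed and preserves $\lo$ on those that survive. So $\pi_{m-1}$ is as required.

For $m = 1$, do the same with a negative sprouting at level $0$, first for the $a$-cells and then for the $b$-cells, running $\pi_1$ after each. Every vertex of level $1$ has a neighbor of level $0$, so the resulting padding $\pi_0$ leaves no peak of level $1$.

Now run $\pi_0$ and sprout positively at all $a$-cells of level $0$. This is a padding, since the new vertices are exactly the peaks of level $1$. Running $\pi_0$ once more removes these peaks and creates none of level $0$.
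\end{proof}

\subsection{Recording observations}

Fix $r \geq 0$. Let $H$ be a frame with an actual element and let $S$ be a definable set of cells. Write $[H,S]$ for the update with actions $H$ and all preconditions $\top$ in which $f_j$ is the relation $\approx_j$ of $H$ in the cells of $S$, and the total relation elsewhere. If $[w]_j \in S$, call the $\approx_j$-class of $h$ the \emph{observation} of $j$ at $(w,h)$. The projection from $M^{[H,S]}$ onto $M$ is a bounded morphism, so no formula can read the observations.

A program \defin{records} $[H,S]$ if it is always executable and the following hold.
\begin{itemize}
\item Its output contains $M^{[H,S]}$ as a definable submodel, with the same actual state and the same projection to $M$.
\item For each agent $j$ and class $o$, the set of states $(w,h)$ of this submodel at which $\delta([w]_j) \leq r$ and $j$ observes $o$ is definable in the output.
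\end{itemize}

We begin with $H = C_G$ and actual element $0$, which amounts to tossing a coin in the cells of $S$. Call a definable set $S$ of cells \emph{uniform} if its cells belong to one agent and there are a number $s$, an agent $a$ and a literal $\ell$ over $P$ with the following property. Every $x \in S$ has $\delta(x) = s$, contains a state falsifying $\ell$, and is at distance $s$ from an $a$-cell in which $\ell$ takes both truth values.

\begin{lemma} \label{lem:coin}
If $S$ is uniform, then some $2$-program records $[C_G,S]$.
\end{lemma}

\begin{proof}
Choose $b \neq a$ and apply the padding of Lemma \ref{lem:vac}, obtaining $N$. As a set of cells of $N$, the set $S$ is still definable, and it is still uniform by $(*)$. Since $M^{[C_G,S]}$ is a definable submodel of $N^{[C_G,S]}$, it suffices to record the coin in $N$.

A \emph{route} is a path of cells $x_s, \dots, x_0, y$ in which $x_s \in S$, the cell $x_0$ is an $a$-cell of level $0$, and $y$ is a $b$-cell of level $1$. By Lemma \ref{lem:vac}, every cell of $S$ begins a route. On a route we have $\delta(x_i) = i$, so $\ell$ is false throughout $x_s, \dots, x_1$, and only the first cell is in $S$.

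Copy the states that lie in two consecutive cells of a route, and glue along $S$. Call the new states \emph{markers} and the output $N_1$. Next apply the two-action update in which the actual action $0$ is executable at the non-markers, the action $1$ is executable everywhere, and the two are distinguished exactly in the cells of $S$. Its output $N_2$ consists of $N^{[C_G,S]}$ and one copy of each marker. A cell projecting into $S$ has observation $\{1\}$ exactly when it contains a marker. It remains to show that the markers are definable in $N_1$, which justifies the second update, and in $N_2$. One argument covers both models.

Call a cell \emph{auxiliary} if it consists of markers. For every route, the copy $y'$ of $y$ is a peak of level $1$. Indeed, each state of $y'$ satisfies $\ell$, so it was copied from the last two cells of some route, and its $a$-cell therefore also contains a state falsifying $\ell$. On the other hand, every peak of level $1$ is auxiliary. This is because $N$ has no such peaks, and by the argument for $(*)$ the other cells keep their levels and their neighbors of level $2$.

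A path from an auxiliary cell to a non-auxiliary one passes through a cell $x$ that projects into $S$. The cell $x$ contains a state falsifying $\ell$, and all cells at distance less than $s$ from it are unmixed. So every cell within distance $s$ of $x$ contains a state falsifying $\ell$, and is not of level $1$. It follows that all cells within distance $s$ of a peak of level $1$ are auxiliary. Conversely, each marker lies in a copy of one of $x_{s-1}, \dots, x_0, y$, which is within distance $s$ of $y'$. So the markers are exactly the states of the cells within distance $s$ of a peak of level $1$.
\end{proof}

For an arbitrary frame we use a separated action model to attach the markers. Theorem \ref{thm:two}, whose proof does not depend on the next lemma, will allow us to decompose that step.

\begin{lemma} \label{lem:fra}
For every frame $H$ with an actual element and every definable $S$, the update $[H,S]$ is recorded by a separated action model $\Gamma$ followed by one update with $|H|$ actions. Moreover $\Gamma$ is always executable, and $M$ is a definable submodel of $M^\Gamma$.
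\end{lemma}

\begin{proof}
Let $H = \{1, \dots, m\}$. We use $2m$ \emph{kinds} of marker, and say that $h \in H$ \emph{owns} the kinds $2h-1$ and $2h$. Put $n_t = 4m + r + t$. A \emph{plan} of kind $t$ consists of distinct colors $c, c'$ and agents $j_0, \dots, j_{n_t+t-1}$, with consecutive agents distinct. A \emph{run} of the plan is a sequence of states $w_1, \dots, w_{n_t+t}$, not necessarily distinct, such that $w_i \sim_{j_i} w_{i+1}$, the first $n_t$ states have color $c$, and the last $t$ have color $c'$. The run \emph{starts in} the $j_0$-cell of $w_1$.

Suppose that $\delta(x) = s \leq r$, that $c$ is a color in $x$, and that $h \in H$. Then some run of a kind owned by $h$ starts in $x$ with color $c$. To see this, follow a shortest path from $x$ to a mixed cell. Wait there at a state of color $c$, alternating the agent of that cell with another agent. Then step to a state of another color in that cell, and wait again. This requires only that $n_t$ and $s$ have the same parity, which is true for one of the two kinds.

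The action model $\Gamma$ has an actual action $e$ with precondition $\top$. For each plan $\rho$ and position $i$, it has an action $(\rho,i)$ whose precondition says that the current state is the $i$th state of some run of $\rho$. Its relations are the least equivalence relations with
$$e \approx_{j_0} (\rho,1) \qquad\text{and}\qquad (\rho,i) \approx_{j_i} (\rho,i+1)$$
for each plan $\rho$ and its agents $j_i$. A run needs two colors, so $\Gamma$ is separated. Identify $(w,e)$ with $w$, and call the other states of $M^\Gamma$ \emph{markers}. Each marker has a plan, a kind and a position, and lies on a copy of a whole run. A marker at position $i \geq 2$ is adjacent only to markers of the same plan at positions $i-1$, $i$ and $i+1$.

The second update is like $[H,S]$, except that $h$ is executable only at the non-markers and at the markers whose kind it owns. Its output consists of $M^{[H,S]}$ and one copy of each marker, and markers of the same plan are related as before. Consider a cell with observation $o$ that projects to some $x \in S$ with $\delta(x) \leq r$. It contains a marker of a kind owned by $h$ exactly when $h \in o$. So it remains to define the markers of each kind, both in $M^\Gamma$ and in the final output. Again one argument covers both.

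Let $\partial(z)$ be the distance from a state $z$ to the nearest state of another color. When $\partial(z) = 1$, let $\mu(z)$ be the largest value of $\partial$ that can be reached from $z$ in at most $2m+1$ steps without changing color. A marker of kind $t$ at position $n_t + i$ has $\partial = i$, so at position $n_t+1$ it has $\mu = t$.

Every other state with $\partial = 1$ has $\mu > 2m$. Indeed, a marker at position $i \leq n_t$ has $\partial \geq \min(i, n_t+1-i)$. So any other marker with $\partial = 1$ is at position $1$ or $n_t$, and reaches $\partial > 2m$ in $2m$ steps along its run. A non-marker with $\partial = 1$ projects into a mixed cell. It is therefore adjacent to the first marker of a run of its own color starting in that cell; in the final output we take a run of a kind owned by its action.

Thus the markers of kind $t$ at position $n_t+1$ are defined by $\partial = 1$ and $\mu = t$. The markers of kind $t$ are exactly the states within distance $n_t$ of these.
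\end{proof}

\subsection{Assembling the action}

We now prove Theorem \ref{thm:two} and the remaining direction of Theorem \ref{thm:main}(a). Let $A = \langle \Sigma, \{\approx_j\}, \Pre, e \rangle$ have $k$-reducible idle frames. Let $P$ contain its propositions, and let $r$ exceed the modal depth of its preconditions. Call a cell \emph{near} if $\delta < r$ and \emph{far} otherwise. For a color $c$, let $A_c$ be the set of actions executable in a one-state model of color $c$. If $w$ has color $c$ and lies in a far cell, then all states within $r-1$ steps of $w$ have color $c$, so
\begin{equation} \label{eq:far}
w \vDash \Pre(\sigma) \quad\text{iff}\quad \sigma \in A_c. \tag{2}
\end{equation}

The program begins with a two-action update with preconditions $\Pre(e)$ and $\neg\Pre(e)$, in which the first action is actual and no agent distinguishes the two. This leaves the model unchanged and is executable exactly where $A$ is. We then record the following updates.
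\begin{itemize}
\item For each agent $j$, partition the near $j$-cells into finitely many uniform sets. This is possible because a shortest path from a near cell to a mixed cell supplies suitable $s$, $a$ and $\ell$. On each of these sets toss $|\Sigma|$ coins. Fix a map from $\{0,1\}^{|\Sigma|}$ onto the $\approx_j$-classes of $A$ that sends the zero string to $[e]_j$.
\item For each color $c$ with $A_c \neq \emptyset$, fix a bounded morphism $g_c$ onto $A_c$ from a product $H_c$ of frames with at most $k$ elements. Choose the actual element of $H_c$ in $g_c^{-1}(e)$ if $e \in A_c$, and arbitrarily otherwise. For each factor $H$ of $H_c$, perform $[H,S]$, where $S$ is the set of far cells.
\end{itemize}
If $A$ is separated, we take each $H_c$ to be the empty product, so that the second item requires no updates.

These updates can be recorded one after another, by Lemmas \ref{lem:coin} and \ref{lem:fra}. Suppose that the current model $M'$ contains the result $M''$ of the earlier ones as a definable submodel, with definable observations. To record the next update $[H,S]$, treat all of $M'$ as the input, and use the set $S'$ of cells that meet $M''$ and project into $S$. This set is definable. By $(*)$ its cells have the right values of $\delta$, and it is uniform if $S$ is. The new output contains $(M')^{[H,S']}$ as a definable submodel, and this maps onto $M'$ by a bounded morphism. So the preimages of $M''$ and of the earlier observations are again definable.

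In the end we have a definable submodel $\hat M$ whose states are the tuples $z = (w, \beta, (h_c)_c)$, where $w$ is a state of $M$, $\beta$ gives the values of all the coins, and $h_c \in H_c$. Two tuples are $j$-related when their first coordinates are, subject to one further condition. If $[w]_j$ is near, they must agree on the $|\Sigma|$ coins tossed in that cell. If it is far, their coordinates $h_c$ must be $\approx_j$-related for every $c$.

Assign to $z$ an $\approx_j$-class $o_j(z)$ of $A$ as follows. If $[w]_j$ is near, $o_j(z)$ is the class encoded by its coins. If $[w]_j$ is far and has color $c$, then $o_j(z) = [g_c(h_c)]_j$; this is undefined if $A_c$ is empty. In each case $o_j$ is constant on the $j$-cells of $\hat M$. For $z$ with first coordinate $w$, put
$$z \mathrel{Z} (w,\sigma) \quad\text{iff}\quad w \vDash \Pre(\sigma) \text{ and } o_j(z) = [\sigma]_j \text{ for all } j.$$

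The domain $X$ of $Z$ is definable. If all cells of $w$ are far and $w$ has color $c$, then $z \in X$ exactly when $A_c \neq \emptyset$, by (\ref{eq:far}). Otherwise all cells of $w$ have $\delta \leq r$, so every $o_j(z)$ is determined by recorded observations. The last step of the program is the public announcement of $X$.

We claim that $Z$ is a bisimulation between the resulting model and $M^A$. Related states have the same valuation. Let $z \mathrel{Z} (w,\sigma)$. If $z \sim_j z' \in X$, choose $(w',\sigma')$ with $z' \mathrel{Z} (w',\sigma')$. Then $[\sigma]_j = o_j(z) = o_j(z') = [\sigma']_j$, so $(w,\sigma) \sim_j (w',\sigma')$.

Conversely, let $(w,\sigma) \sim_j (w',\sigma')$ in $M^A$, and let $c$ be the color of $w'$. Obtain $z'$ from $z$ as follows. Replace $w$ by $w'$. For each $i \neq j$ such that $[w']_i$ is near, reset the coins of that cell to encode $[\sigma']_i$. If $w'$ lies in a far cell, then $\sigma' \in A_c$ by (\ref{eq:far}), and we replace $h_c$ by some $h'_c \in g_c^{-1}(\sigma')$. When $[w']_j$ itself is far, we can choose $h'_c \approx_j h_c$, because $g_c(h_c) \approx_j \sigma \approx_j \sigma'$ and $g_c$ is a bounded morphism. Then $z \sim_j z'$ and $z' \mathrel{Z} (w',\sigma')$, which proves the claim.

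Finally, if $w \vDash \Pre(e)$, then by (\ref{eq:far}) and the choice of actual elements, the actual state of $\hat M$ is $Z$-related to $(w,e)$. So the program is equivalent to $A$.

If $A$ is separated, only Lemma \ref{lem:coin} was used, and we have a $2$-program. This proves Theorem \ref{thm:two}. In general, the only steps with more than $k$ actions are the separated action models of Lemma \ref{lem:fra}. Since updates preserve bisimilarity, Theorem \ref{thm:two} lets us replace each of these by a $2$-program. This proves Theorem \ref{thm:main}(a). \qed

\section{Lower Bounds} \label{sec:low}

\subsection{Frames that do not reduce}

Far from any uncertainty about the facts, the steps of a program cannot read each other's effects, so they act as a direct product. We show that the shape of an action model can still be detected there.

\begin{proposition} \label{pro:low}
Let $k \geq 2$, and let $F$ be a frame that is not $k$-reducible although all its proper subframes are. Let $A$ be an action model on $F$ with preconditions $\Pre(\sigma) = \bigwedge_{\tau \neq \sigma} \neg p_\tau$, where the $p_\tau$ are distinct propositions. Then $A$ is not equivalent to any $k$-program, even over finite models.
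\end{proposition}

This gives the remaining direction of Theorem \ref{thm:main}(b). If a frame has a subframe that is not $k$-reducible, apply the proposition to a minimal one, and give the other actions the precondition $\bot$.

\begin{proof}
By Lemma \ref{lem:red}, $F$ is connected and has no duplicates or twins. Suppose that $A$ is equivalent over finite models to a $k$-program $U_1, \dots, U_q$ whose formulas have modal depth at most $d$.

Call a state \emph{blank} if all propositions are false there. The program is executable in the blank one-state model, since $A$ is. Let $H_i$ be the frame of the actions of $U_i$ that are executable in that model, with the relations $f_j$ they have there. Let $H$ be the component of $\prod_i H_i$ containing the tuple $h_0$ of actual actions. By reflexivity we can move one coordinate at a time, so $H$ is a product of components of the $H_i$ and is $k$-reducible. We shall find a bounded morphism from $H$ onto $F$, a contradiction.

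Put $T = 1 + |G| \cdot |H|$ and $n = T + d$. The blank states of our model $M$ are the words over $G$ of length at most $n$ in which consecutive letters differ. Let $u$ be such a word and $j$ an agent other than its last letter. If $|u| < n$, then $\{u, uj\}$ is a $j$-cell. If $|u| = n$, the $j$-cell of $u$ consists of $u$ and, for each $\tau \in F$, a new state satisfying only $p_\tau$. All other cells of these new states are singletons.

The \emph{rank} of a state is its distance from the nearest non-blank state. Rank is invariant under bisimulation, and in $M^A$ the state $(u,\sigma)$ has rank $n+1-|u|$. Let $\varepsilon$ be the empty word.

\medskip\noindent\emph{The states $(\varepsilon,\sigma)$ of $M^A$ are pairwise non-bisimilar.}
We show by downward induction on $|u|$ that if $(u,\sigma)$ and $(u,\sigma')$ are bisimilar, then $\sigma \approx_j \sigma'$ for every $j$ other than the last letter of $u$. If $|u| = n$, this holds because $\hat K_j p_\tau$ is true at $(u,\sigma)$ exactly when $\tau \approx_j \sigma$.

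Let $|u| < n$. For each $\tau \approx_j \sigma$, the state $(uj,\tau)$ is bisimilar to a state in the $j$-cell of $(u,\sigma')$. Comparing ranks, that state is $(uj,\tau')$ for some $\tau' \approx_j \sigma'$. By induction, $\tau \approx_i \tau'$ for all $i \neq j$. The same holds with $\sigma$ and $\sigma'$ exchanged. As there are no duplicates, $\tau \mapsto \tau'$ is a bijection from $[\sigma]_j$ to $[\sigma']_j$. As there are no twins, these classes coincide. At $u = \varepsilon$ we obtain $\sigma \approx_j \sigma'$ for all $j$, and hence $\sigma = \sigma'$.

\medskip
Let $M'$ be the output of the program on $M$. If $|u| \leq T$, then all states within $d$ steps of $u$ are blank, and the same is true around any state projecting to $u$ in an intermediate model. So the part of $M'$ projecting to words of length at most $T$ is the direct product of that part of $M$ with $\prod_i H_i$. By assumption, $(\varepsilon,h_0)$ is bisimilar to $(\varepsilon,e)$.

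\medskip\noindent\emph{For $h \in H$ and any one-letter word $j$, the state $(j,h)$ of $M'$ has rank at most $n$.}
Let $u$ be a word of length $n$ that begins with $j$ and runs cyclically through all the agents. From $(\varepsilon,e)$ there is a path of $n+1$ steps to a non-blank state whose first $n$ agents spell $u$. So there is such a path from $(\varepsilon,h_0)$. Its projection to $M$ must pass through the successive prefixes of $u$. After $T$ steps it is therefore at $(v,h')$, where $v$ is the prefix of length $T$ and $h' \in H$.

The $T-1$ steps from $j$ to $v$ contain $|H|$ full cycles of agents. While making them, we can follow a shortest path from $h$ to $h'$ in $H$, waiting whenever the current agent is not the one required. Thus $(j,h)$ reaches $(v,h')$ in $T-1$ steps, and a non-blank state in $n$ steps.

\medskip
For $h \in H$, put $g(h) = \sigma$ if $(\varepsilon,h)$ is bisimilar to $(\varepsilon,\sigma)$. By the first claim this is a partial function, and $g(h_0) = e$. Suppose that $g(h) = \sigma$. The states of rank greater than $n$ in the $j$-cell of $(\varepsilon,\sigma)$ are the $(\varepsilon,\sigma')$ with $\sigma' \approx_j \sigma$. By the second claim, those in the $j$-cell of $(\varepsilon,h)$ are the $(\varepsilon,h')$ with $h' \approx_j h$. Bisimilarity matches these two sets, so $g$ is defined on $[h]_j$ and maps it onto $[\sigma]_j$. Since $H$ and $F$ are connected, $g$ is a bounded morphism from $H$ onto $F$.
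\end{proof}

\subsection{Ordinary action models with two actions}

\begin{proof}[Proof of Proposition \ref{pro:exo}]
Let $\mathcal{T}$ be the set of bisimilarity classes of finite pointed models. Every program induces a partial map on $\mathcal{T}$. Take the separated action model $\Gamma$ of Lemma \ref{lem:fra}, with $m = 1$ and $r = 0$. Its map is total, and it is injective because the input is a definable submodel of the output. It is not surjective. In every output, if the actual state has $\partial = 1$ then it has $\mu > 2$, and this fails in a model with two states of different colors that no agent distinguishes.

Now let $B$ be an action model with at most two actions whose map is total and injective. Apply it $n$ times to a finite model with states $W$. The states of the output are pairs $(w,s)$, where $s$ is a sequence of $n$ actions, and each agent sees either all of $s$ or none of it. Let $W_s$ be the set of those $w$ for which $(w,s)$ is a state. Then $(w,s) \mapsto (w,W_s)$ is a bounded morphism onto the model in which the same agents see the second coordinate. There are only finitely many such models, independently of $n$. So every forward orbit of $B$ in $\mathcal{T}$ is finite, and since its map is injective, it is a bijection.

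Suppose that $\Gamma$ were equivalent to a sequence $B_1, \dots, B_q$ of action models with at most two actions. The map of $B_1$ would be total and injective, and hence bijective. The map of $B_2, \dots, B_q$ would then be total and injective as well. By induction the map of $\Gamma$ would be bijective, a contradiction.
\end{proof}

\end{document}
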